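# Gaussian Wyner–Ziv error exponents: an exact characterization at small distortion and low excess rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess-distortion exponent of a Gaussian source sent over a noiseless link, under squared error, with jointly Gaussian side-information at the decoder. Fix a margin $\delta$ of less than half a bit. For all sufficiently small distortion levels, we determine the exponent at every rate from the Wyner–Ziv rate to $\delta$ above it. It equals the quantize-and-bin exponent of Kelly and Wagner, including the regime where binning errors and estimation errors must be balanced against each other. The new part is the converse, a packing bound for arbitrary subsets of a spherical shell. In this range, encoder side-information strictly increases the exponent at every rate above the Wyner–Ziv rate.

## I. Introduction

For lossless reconstruction, error exponents with decoder side-information are well understood. Building on Csiszár [1], Chang [2] bounded the source-channel exponent by the values of two games between nature and the coding system. For symmetric channels above the critical rate he showed that the bounds agree and that encoder side-information does not help. His paper ends by suggesting that the longer min-max cascade in the Wyner–Ziv exponent might also be simplified. We do this for the quadratic Gaussian problem at small distortion and low excess rate, and prove a matching converse.

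The Gaussian problem has no rate loss [3], but its exponent has remained open. Kelly and Wagner [4] analyzed quantization followed by binning and identified two competing error events. With a fine quantizer, the decoder may pick the wrong codeword in a bin. With a coarse one, it may miss the distortion target even when given the right codeword. Their upper bound gives the side-information to the encoder and does not see this tradeoff. Kochman and Wornell [5] obtained achievable exponents with lattices.

Recent exact results concern other regimes: the strong converse exponent [6], and second-order rates for discrete sources [7] and for Gaussian sources (Xu and Zhou; see [8, Lemma 66]). We know of no earlier determination of the Gaussian error exponent at a rate above the Wyner–Ziv rate.

The difficulty is that the two error events come from two different atypical behaviors of the side-information. Each is defined relative to a quantizer, and an arbitrary code has no quantizer. We construct the first behavior from the code by a fixed-point equation, and the second from the first by posterior resampling. This forces both to act on the same structure.

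Section II reviews the model and the known lower bound, and Section III treats side-information at both ends. Section IV states the main results, and Section V compares the two exponents. The main proofs are in the Appendix.

## II. Review of Wyner–Ziv error exponents

Logarithms are natural. For $x,y\in\mathbb R^n$, $|x|$ is the Euclidean norm, $\langle x,y\rangle=x\cdot y/n$ and $\|x\|^2=|x|^2/n$. Put $\varphi(u)=\frac12(u-1-\log u)$.

### A. System model

The source symbols are i.i.d. $\mathcal N(0,\sigma^2)$. The side-information is the source plus independent $\mathcal N(0,1)$ noise. Every correlated, nondegenerate Gaussian pair can be scaled to this form.

The encoder maps $X^n$ to a message. The decoder maps the message and $Y^n$ to $\hat X^n$. Let $p_n(R)$ be the infimum of $\Pr(\|X^n-\hat X^n\|^2>\Delta)$ over codes with at most $e^{nR}$ messages. As in [4], define
$$E(R)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}-\tfrac1n\log p_n(R+\epsilon).$$
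The Wyner–Ziv rate is $R_{WZ}=\frac12\log(v_0/\Delta)$, where $v_0=\sigma^2/(1+\sigma^2)$.

### B. Test channels and the Kelly–Wagner bound

Empirical source power $P$ has exponent $D(P)=\varphi(P/\sigma^2)$. A quantizer with error $q\in(0,P)$ is modeled by $X=U+W$, with independent $U\sim\mathcal N(0,P-q)$ and $W\sim\mathcal N(0,q)$. A *behavior* $(a,b,s)$ of the side-information is
$$Y=aU+bW+\sqrt s\,G_0,$$
where $s>0$ and $G_0$ is an independent standard normal. Write $L=b^2q+s$ and $S=a^2(P-q)+L$. The cost, binning rate and estimation error of the behavior are
$$K=\tfrac12(a-1)^2(P-q)+\tfrac12(b-1)^2q+\varphi(s),$$
$$I=I(X;U)-I(Y;U)=\tfrac12\log\frac{PL}{qS},\qquad m=\operatorname{Var}(X|U,Y)=\frac{qs}{L}.$$

**Proposition 1** ([4, Theorem 5], rescaled). *We have*
$$E(R)\ge\inf_P\,\sup_q\,\inf_S\,\sup_\ell\,\inf_{(a,b,s)}\Gamma. \tag{1}$$
*Here $\ell$ ranges over linear functions of $Y$ and $U/\sqrt{P-q}$ with coefficients bounded by any fixed constant. The last infimum is over behaviors with the given $S$, and*
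$$\Gamma=\begin{cases}D(P)+K,&\mathbb E(X-\ell)^2\ge\Delta,\\ D(P)+K+|R-I|^+,&\mathbb E(X-\ell)^2<\Delta\text{ and } I(X;U)\ge R,\\ \infty,&\text{otherwise.}\end{cases}$$

## III. The exponent with side-information at both ends

An encoder that knows $Y^n$ can compress $X^n-\mathbb E[X^n|Y^n]$. The Gaussian source coding exponent [9] and the converse in [4, Theorem 6] give
$$E_{both}(R)=\varphi\big(e^{2(R-R_{WZ})}\big),\qquad R\ge R_{WZ}.$$

The dominant law is $Q_u$, with $u=e^{2(R-R_{WZ})}$. It keeps the law of $Y$ and the regression of $X$ on $Y$, and multiplies the conditional variance by $u$. By the chain rule, a centered Gaussian law $Q$ with $\operatorname{Var}_Q(X|Y)=uv_0$ satisfies
$$D(Q\|P_{XY})\ge\varphi(u),\quad\text{with equality exactly when }Q=Q_u. \tag{2}$$
As a behavior, $Q_u$ has $S=1+\sigma^2$ and
$$a=b=\big(1+(u-1)/S\big)^{-1}. \tag{3}$$

## IV. The exponent with only decoder side-information

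We consider only pairs $(P,k)$ with $k\ge0$ and $D(P)+k\le\frac12$. Then $P\ge P_0$ for some $P_0>0$ depending on $\sigma^2$. Assume $2\Delta<\min(P_0,1)$.

The worst estimation error available with budget $k$ is
$$d(q,k)=\max\{m:K\le k\}.$$
A maximizer can be taken with $a=1$, $0\le b\le1$ and $s\ge1$, so $d$ does not depend on $P$. It is continuous and has three further properties.

- It satisfies $q/(1+q)=d(q,0)\le d(q,k)\le q$.
- It is concave in $k$, because $m$ is concave and $K$ is convex in the covariance matrix of $(U,W,Y)$.
- It is strictly increasing in $q<1$. Holding $s$ and $t=(1-b)\sqrt q$ fixed keeps the cost fixed, and $1/m=u^2+(1-tu)^2/s$ increases with $u=q^{-1/2}>1$.

Hence $d(q,k)=\Delta$ has a unique solution $q_k\in[\Delta,\Delta/(1-\Delta)]$, which is continuous and nonincreasing in $k$. Define
$$r(P,k)=\max\{I:K\le k\},\quad\text{evaluated at }q=q_k.$$

**Theorem 1** (Exact exponent). *For every $\sigma^2>0$ and $0<\delta<\frac12\log2$ there is $\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$ and $R_{WZ}\le R\le R_{WZ}+\delta$,*
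$$E(R)=\min\{D(P)+k:\ r(P,k)\ge R\}. \tag{4}$$

*Proof.* The lower bound follows from (1), and the upper bound from Theorem 2 below. See Appendix B. □

The stationarity equations for $\rho I-K$ in $(a,b,s)$ are
$$a=\frac1{1+\rho/S},\qquad b=s,\qquad 1-\frac1s=\rho\Big(\frac1L-\frac1S\Big). \tag{5}$$
Let $\mathcal T_n=\{x:nP\le|x|^2\le nP+1\}$.

**Theorem 2** (Packing bound). *For every $P_0>0$ there is $\Delta_1>0$ with the following property. Let $0<\Delta\le\Delta_1$, $P\ge P_0$, $0\le k\le\frac12$ and $q=q_k$. Let $(a,b,s)$ have cost $k$ and satisfy (5) for some $\rho\in[0,1]$, and let $I$ be its binning rate. Fix $\eta>0$. Suppose that, along a sequence of dimensions, measurable sets $\mathcal S_0\subset\mathcal T_n$ and measurable maps $g$ satisfy*
$$\Pr\big(\|x-g(x+G)\|^2>\Delta\big)\le e^{-n(k+\eta)}\quad\text{for all }x\in\mathcal S_0, \tag{6}$$
*where $G$ is standard normal in $\mathbb R^n$. Then*
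$$\limsup\tfrac1n\log\operatorname{vol}\mathcal S_0\le\tfrac12\log(2\pi eP)-I.$$

*Proof.* See Appendix A. □

### A. The result as a game

Suppose the coding system aims at exponent $E$. Nature first spends $D(P)$ on the source power, which the encoder observes, and keeps $k=E-D(P)$. The coding system replies with $q_k$, the coarsest quantizer for which this budget cannot push the estimation error above $\Delta$. Nature then spends the budget against the binning.

In its range, Theorem 1 says that no code improves on this reply. If $k\ge\Delta/2$, nature can afford $b=0$, so $q_k=\Delta$. If $k<\Delta/2$, then $q_k>\Delta$, and the decoder needs the side-information for estimation as well as for resolving the bin. The theorem covers both cases.

### B. Why is small distortion needed?

The proof measures the excess width of a certain posterior distribution by a number $w>0$. This excess forces extra distortion of about $w/2$. Comparing the code with the Gaussian test channel introduces errors of order $\Delta w$. For small $\Delta$ the first effect wins, uniformly as $k\downarrow0$. For large $\Delta$ the argument does not decide whether (4) holds.

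## V. Encoder side-information helps

**Corollary 1.** *In the range of Theorem 1, $E(R)<E_{both}(R)$ whenever $R>R_{WZ}$.*

*Proof.* Take $Q_u$ with $1<u<2$. Let $P$ be its source power and $k$ its cost, so that $D(P)+k=\varphi(u)$. Use $q=q_k$. Since $a=b$, the chain $U-X-Y$ is Markov, and $I=\frac12\log(uv_0/m)$.

By (3), $0<a=b<1$. Replacing $a$ by $1$ frees budget with which to increase $s$, so $m<d(q_k,k)=\Delta$. Therefore
$$r(P,k)>R_{WZ}+\tfrac12\log u. \tag{7}$$
Now take $u=e^{2(R-R_{WZ})}$, decrease $k$ slightly, and apply (4). □

## VI. Conclusions

We determined the Gaussian Wyner–Ziv exponent for small distortion, at rates exceeding $R_{WZ}$ by at most a fixed margin below half a bit. In this range quantization and binning is optimal, and the tradeoff between its two error events constrains every code. Large distortion, higher rates and the noisy-channel version remain open.

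## Appendix

### A. Proof of Theorem 2

We use two standard facts.

- **Stam's inequality** [10]. A smooth density on $\mathbb R^n$ with Fisher information $nJ$ has entropy at least $\frac n2\log(2\pi e/J)$.
- **Concentration** [11]. Consider a density proportional to $e^{-A|y|^2/2}$ times a log-concave function. Lipschitz functions have Gaussian tails under it. A set of probability $p$ has a $t$-neighborhood of probability at least $1-p^{-1}e^{-At^2/4}$.

The fixed point in Step 1 is of the kind that defines Augustin means [12]. Independent posterior samples and their overlaps are familiar from the statistical physics of inference [13]. Step 6 adapts the van Trees inequality [14].

Throughout, $C$ denotes constants depending only on $P_0$, and $\Delta$ is small in terms of them. Asymptotic statements in $n$ may depend on all parameters.

Suppose the theorem fails. Then, along a subsequence,
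$$\operatorname{vol}\mathcal S_0\ge(2\pi eP)^{n/2}e^{-nR'}\quad\text{for some }R'<I.$$
After projecting $g$ onto a ball, we may assume $|g|^2\le nP+1$.

#### Preliminaries

Call a sequence of events *negligible* if, for some $j$, its probability is eventually at most $\exp(-n/\log^jn)$. Write $\xi\preceq t$ if $\{\xi>t+\epsilon\}$ is negligible for every $\epsilon>0$. Define $\succeq$ likewise, and write $\simeq$ when both hold. By Markov's inequality, such bounds on uniformly bounded variables survive conditional expectation.

A random vector $\xi$ with conditional density $p$ given $F$ is *$N$-spread given $F$* if
$$-\tfrac2n\log p(\xi)\succeq\log(2\pi eN).$$
The ball $\|x\|^2\le t$ has volume $(2\pi et)^{n/2}e^{o(n)}$. Two facts follow, for sets and centers $\xi_0$ determined by $F$.

**(S1)** An $N$-spread vector falls in a set of volume at most $(2\pi eN')^{n/2}$, with $N'<N$, with negligible probability. In particular, $\|\xi-\xi_0\|^2\succeq N$.

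**(S2)** If $\|\xi-\xi_0\|^2\preceq t$, then $-\frac2n\log p(\xi)\preceq\log(2\pi et)$.

**Lemma 1.** *If $\xi_1,\xi_2$ are independent given $F$, and $\xi_i$ is $N_i$-spread given $F$, then $\xi_1+\xi_2$ is $(N_1+N_2)$-spread given $F$.*

*Proof.* This is the rearrangement form of the entropy power inequality; compare [15]. Discard the negligible parts where the conditional densities exceed $(2\pi e(N_i-\epsilon))^{-n/2}$. The set where the density of the sum exceeds $(2\pi e(N_1+N_2-3\epsilon))^{-n/2}$ has volume at most the reciprocal of that number.

By the Riesz rearrangement inequality and the bathtub principle [16], the remaining probability of this set is largest when the summands are uniform on centered balls and the set is a centered ball. The normalized squared radii of these balls tend to $N_1-\epsilon$, $N_2-\epsilon$ and $N_1+N_2-3\epsilon$. That probability is exponentially small. □

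**Lemma 2.** *Let $X$ take values in $\mathcal S_0$. Suppose that $Z$ is $N$-spread given $X$, that $\|Z-X\|^2\preceq t$, and that $\frac12(t-1-\log N)\le k$. Then $\|X-g(Z)\|^2\preceq\Delta$.*

*Proof.* By (6), the set of $z$ with $\|z-x\|^2\le t+\eta$ and $\|x-g(z)\|^2>\Delta$ has volume at most
$$(2\pi)^{n/2}e^{n(t+\eta)/2}e^{-n(k+\eta)}\le(2\pi eNe^{-\eta})^{n/2}.$$
Apply (S1). □

#### The scalar model

Consider the behavior $(a,b,s)$ in the theorem, and put
$$\kappa=\frac\rho{1+\rho},\qquad A=1-\kappa+\frac\kappa S,\qquad J=A+\kappa m.$$
Equations (5) give
$$a=\frac{1-\kappa}A,\qquad b=s=\frac1J,\qquad\frac1m=\frac1q+s.$$
They also give $s\ge1$. Hence $\kappa\le\frac12$, the numbers $a,A,J$ lie in $[\frac12,1]$, and $m\le d(q,0)\le\Delta$.

The posterior mean is $\hat X=\mathbb E[X|U,Y]=(1-ma)U+mY$. The score of $Y$ given $(U,X)$ is $X-\kappa\hat X-AY$. Also,
$$e^{2I}=P/(mJS). \tag{8}$$
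Add two further samples $X',X''$, drawn independently from the posterior given $(U,Y)$, and an independent standard normal $G$. We call this jointly Gaussian family the *scalar model*.

#### Step 1: A tilted channel

For $\mathcal S\subset\mathcal S_0$ of positive volume, consider the equations
$$\Phi(y)=\log\int_{\mathcal S}e^{x\cdot y-z(x)}dx,\qquad z(x)=\log\int e^{x\cdot y-\kappa\Phi(y)-A|y|^2/2}dy.$$
They define a map on bounded functions $z$ on $\mathcal T_n$. The map preserves order, and adding a constant $t$ to its input adds $\kappa t$ to its output. It is therefore a contraction in the supremum norm, with a unique fixed point $z_{\mathcal S}$.

The map moves the constant function $-\rho\log\operatorname{vol}\mathcal S$ by $O(n)$. Hence
$$z_{\mathcal S}=-\rho\log\operatorname{vol}\mathcal S+O(n), \tag{9}$$
uniformly in $\mathcal S$. Since the map preserves order, shrinking $\mathcal S$ increases $z_{\mathcal S}$ and decreases $\Phi$.

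Let $X$ be uniform on $\mathcal S$, and draw $Y$ from
$$V_{\mathcal S}(y|x)=\exp\big(x\cdot y-\kappa\Phi(y)-A|y|^2/2-z_{\mathcal S}(x)\big).$$
The posterior density on $\mathcal S$ is $\pi_y(x)=e^{x\cdot y-z_{\mathcal S}(x)-\Phi(y)}$. Its mean is $\nabla\Phi(y)$ and its covariance is $\nabla^2\Phi(y)$. The conditional score is
$$\psi(x,y)=x-\kappa\nabla\Phi(y)-Ay.$$

The function $\Phi$ is convex and $O(\sqrt n)$-Lipschitz. So, given $X=x$, each of the statistics
$$\langle x,Y\rangle,\qquad\|Y\|^2,\qquad\tfrac1n\log V_{\mathcal S}(Y|x) \tag{10}$$
deviates from its mean by $\epsilon\le1$ with probability $O(e^{-\Omega(\epsilon^2n)})$. The means are bounded uniformly in $x$ and $\mathcal S$. For the third statistic, this follows from Stam's inequality and the Gaussian upper bound on entropy.

#### Step 2: A homogeneous subset

Choose $\mathcal S_1\subset\mathcal S_0$ within $1$ of the supremum of
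$$\inf_{x\in\mathcal S}z_{\mathcal S}(x)+(\log n)\log\frac{\operatorname{vol}\mathcal S}{\operatorname{vol}\mathcal S_0}.$$
By (9), the supremum is finite and $\operatorname{vol}\mathcal S_1\ge e^{-O(n/\log n)}\operatorname{vol}\mathcal S_0$.

By pigeonholing, there is $\mathcal S\subset\mathcal S_1$, of relative volume at least $1/n$, on which the three means of (10) for $V_{\mathcal S_1}$ are constant to within $1/\log n$. We use this $\mathcal S$ from now on and write $V=V_{\mathcal S}$.

Let $\mathcal B$ be the set of $x\in\mathcal S$ with $z_{\mathcal S}(x)>\inf_{\mathcal S_1}z_{\mathcal S_1}+n\epsilon$. If $\mathcal B$ has positive volume, then $z_{\mathcal B}\ge z_{\mathcal S}$, and the choice of $\mathcal S_1$ gives
$$\operatorname{vol}\mathcal B\le e^{-(n\epsilon-1)/\log n}\operatorname{vol}\mathcal S_1.$$
Thus $\{X\in\mathcal B\}$ is negligible.

For $x\in\mathcal S\setminus\mathcal B$ we have $V(\cdot|x)\ge e^{-n\epsilon}V_{\mathcal S_1}(\cdot|x)$. Consider the event that the statistics for $\mathcal S_1$ are within $\epsilon$ of their common values and that $V\le e^{n\epsilon}V_{\mathcal S_1}$. Its probability is at least $\frac12$ under $V_{\mathcal S_1}(\cdot|x)$, hence at least $\frac12e^{-n\epsilon}$ under $V(\cdot|x)$. By concentration, the means of (10) for $V$ are within $O(\sqrt\epsilon)$ of those common values.

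After passing to a subsequence, each statistic in (10) is therefore $\simeq$ the limit of its overall expectation.

#### Step 3: The width of the posterior

Put $\hat X=\nabla\Phi(Y)$. Along a further subsequence, let $m_0=\lim\mathbb E\|X-\hat X\|^2$. Integration by parts gives
$$\mathbb E\langle\psi,X\rangle=0,\qquad\mathbb E\langle\psi,Y\rangle=-1,\qquad\mathbb E\|\psi\|^2\to J_0:=A+\kappa m_0.$$
Also $\mathbb E\langle X,\hat X\rangle\to P-m_0$ and $\mathbb E\langle\hat X,Y\rangle=\mathbb E\langle X,Y\rangle$. By Step 2,
$$\langle X,Y\rangle\simeq t_0:=\frac{(1-\kappa)P+\kappa m_0}A,\qquad\|Y\|^2\simeq S_0:=\frac{1+(1-\kappa)t_0}A. \tag{11}$$
By Stam's inequality, Jensen's inequality and Step 2, $Y$ is $(1/J_0)$-spread given $X$. The scalar model obeys the same moment identities with $m$ in place of $m_0$.

Let $p$ be the density of $Y$, so that $\pi_Y(X)=V(Y|X)/(p(Y)\operatorname{vol}\mathcal S)$. By (S2) and (8), $X$ is $N_0$-spread given $Y$, where
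$$N_0=\frac{Pe^{-2R'}}{J_0S_0}>m\,\frac{JS}{J_0S_0}.$$
By (S1), $N_0\le m_0$. Since $J_0S_0$ is nondecreasing in $m_0$, this forces $m_0>m$.

Draw $X',X''$ from $\pi_Y$, so that $X,X',X''$ are independent given $Y$. Define $w$ by
$$m+w=\min\{t:\ \tfrac12\|X-X'\|^2\preceq t\}. \tag{12}$$
Then $w\ge m_0-m>0$. Both $J_0/J$ and $S_0/S$ are at most $1+2\kappa w\le1+w$. So $X$ is $N$-spread given $Y$, with
$$N=m/(1+w)^2\ge m-2mw. \tag{13}$$

The quantity $\frac12(P-2t_0+S_0-1+\log J_0)$ equals $k$ at $m_0=m$. Its derivative in $m_0$ is
$$\frac\kappa{2A}\Big(-2+\frac{1-\kappa}A+\frac A{J_0}\Big)\le0.$$
Lemma 2 therefore gives $\|X-g(Y)\|^2\preceq\Delta$, and likewise for $X'$. By Lemma 1 and (S1), $\|X+X'-2g(Y)\|^2\succeq2N$. The parallelogram law now gives $m+w\le2\Delta-N$, so
$$0<w\le3(\Delta-m). \tag{14}$$
If $k=0$, then $m=\Delta$, which contradicts (14). We may therefore assume $k>0$, and hence $\kappa>0$.

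Lemma 1 also gives $\|X-X'\|^2\succeq2N$. With (12), this puts $\langle X,X'\rangle$ within $w$ of $P-m$. Taking conditional expectations gives the same bound for $\langle X,\hat X\rangle$ and $\|\hat X\|^2$, and gives $\langle\hat X,Y\rangle\simeq t_0$. Let $G$ be an independent standard normal vector. We have proved the following comparison, with all bounds in the sense of $\preceq$.

**(G)** Inner products among $X,X',X'',\hat X,Y$ differ from their values in the scalar model by at most $w$. Those involving $Y$ differ by at most $2\kappa w$. The value of $\|X\|^2$ and all inner products involving $G$ agree with the scalar model.

#### Step 4: A second side-information sequence

Let $k'\in[0,k]$, to be chosen later. Let $(1,b',s')$ attain $d'=d(q,k')$, with $0\le b'\le1\le s'$. Define
$$\tau=\frac{b'}s,\qquad v=s'-\frac{b'^2}s,\qquad\beta=\frac{1-\tau a}{1-ma},\qquad H=J+\frac{\tau^2}v=\frac{s'}{sv}.$$

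We need bounds on these coefficients. First, $v\ge\max(1-1/s,\,1-b')$ and $1-1/s=\kappa(1-1/S-m)$. Since $S\ge1+(P-q)/4$, it follows that $v>0$ and
$$0\le\kappa,\ 1-\tau,\ \beta,\ 1/H\le Cv. \tag{15}$$

Next, put $\vartheta=\sqrt{k/m}$. The cost constraints give $s-1\le C\sqrt k$, $s'-1\le C\sqrt k$ and $1-b'\le\sqrt{2k/q}$. Hence $v\le C\min(1,\vartheta)$.

Finally, $1/m-1/d'=s-b'^2/s'=1/H$, so
$$d'-m=\frac{m^2}{H-m}\le Cm^2\vartheta. \tag{16}$$
The case $k'=k$ of (16) gives
$$\vartheta(\Delta-m)\le Cmk. \tag{17}$$

Let $c=\sqrt{v-\beta^2m}$, so that $c^2\ge v/2$, and set
$$Z=(\tau-\beta m)Y+\beta X'+cG,\qquad\nu=\beta(X'-\hat X)+cG.$$
In the scalar model, $Z=\tau Y+(1-\tau a)U+\nu$, and $\nu$ has variance $v$ and is independent of $(U,X,Y)$. There $Z$ has exactly the behavior $(1,b',s')$.

#### Step 5: The cost of $Z$

Write
$$Z-X=(Y-X)+[(\tau-\beta m-1)Y+\beta X']+cG.$$
The coefficients in the bracket have size at most $Cv$. By (G) and (15),
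$$\|Z-X\|^2\preceq(b'-1)^2q+s'+Cvw. \tag{18}$$

We next bound the density of $Z$ given $X$. The pair $(Y,Z)$ has conditional density $V(y|x)p(z|y)$. Here $Y$ is $(1/J_0)$-spread given $X$. By Lemma 1, $Z$ is $(c^2+\beta^2N)$-spread given $Y$. It remains to bound the volume of the relevant $y$ for fixed $(x,z)$.

Consider
$$\Xi=-\psi(X,Y)-\frac\tau v\,\nu.$$
Its variance in the scalar model is $H$. Its coefficients on all vectors other than $G$ have size at most $C$, so (G) gives $\|\Xi\|^2\preceq H+Cw$.

Substitute $\nu=Z-(\tau-\beta m)Y-\beta\hat X$. For fixed $(x,z)$, we get
$$\Xi=(H-\gamma m)\,y+\gamma\nabla\Phi(y)+\text{constant},\qquad\gamma=\kappa+\frac{\tau\beta}v\in[0,C].$$
This is the gradient of a strictly convex function of $y$, so it is injective.

We claim that $(\det\nabla^2\Phi(Y))^{1/n}\succeq N$. By Markov's inequality, the ellipsoid
$$\{x:(x-\hat X)^{\mathsf T}(\nabla^2\Phi(Y))^{-1}(x-\hat X)\le n(1+\epsilon)\}$$
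has posterior probability at least $\epsilon/(1+\epsilon)$. So (S1) bounds its volume from below, outside a negligible set of $Y$. This proves the claim.

Minkowski's determinant inequality and (13) now show that the $n$th root of the Jacobian of $y\mapsto\Xi$ is $\succeq H-\gamma(m-N)\ge H-Cmw$.

Restrict to the triples $(x,y,z)$ for which the two density bounds, the norm bound and the Jacobian bound hold to accuracy $\epsilon$. This discards a negligible event. By change of variables, the remaining $y$ for each $(x,z)$ have volume at most
$$\Big(\frac{2\pi e(H+Cw+\epsilon)}{(H-Cmw-\epsilon)^2}\Big)^{n/2}.$$
Integrate over $y$ and let $\epsilon\downarrow0$. We find that $Z$ is spread given $X$ with parameter
$$\frac{c^2+\beta^2N}{J_0}\cdot\frac{(H-Cmw)^2}{H+Cw}\ \ge\ \frac{vH}J(1-Cvw)=s'(1-Cvw). \tag{19}$$

By (18) and (19), the cost appearing in Lemma 2 is at most $k'+C_1\vartheta w$, where $C_1$ depends only on $P_0$. Choose
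$$k'=k-C_1\vartheta w.$$
By (14) and (17), $k'\ge k(1-Cm)\ge0$. Lemma 2 applies and gives
$$\|X-g(Z)\|^2\preceq\Delta,\qquad\|X''-g(Z)\|^2\preceq\Delta. \tag{20}$$
Concavity of $d(q,\cdot)$, the bound $d(q,0)\ge m$, and (17) give
$$\Delta-d'\le\frac{k-k'}k(\Delta-m)\le Cmw. \tag{21}$$

#### Step 6: The contradiction

Put
$$T=\psi(X',Y)+\frac{\tau-\beta m}c\,G.$$
Given $X'=x'$, the vector $Y$ has density $V(\cdot|x')$. The smooth vector field $y\mapsto\mathbb E[g(Z)|Y=y,X'=x']$ has divergence $\frac{\tau-\beta m}{c}\,\mathbb E[G\cdot g(Z)|y,x']$. Integration by parts in $y$ therefore gives
$$\mathbb E\big[\langle T,g(Z)\rangle\,\big|\,X'\big]=0. \tag{22}$$

Given $(Y,Z)$, the vectors $X,X',X''$ are independent, and $T$ equals $\lambda X'$ plus a known vector, where $\lambda=(v-\tau\beta)/c^2$. By (G), $\|\nu\|^2\preceq v+C\beta^2w$. Bayes' formula and (S2) then show that $X'$ is spread given $(Y,Z)$ with parameter
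$$N'=\frac{Nc^2}{v+C\beta^2w}\ge\frac{mc^2}v-Cw.$$

Let $\bar X=(X+X'')/2$ and $\alpha=m/(H-m)\le Cm$. By Lemma 1 and (S1),
$$\|\bar X-g(Z)+\alpha T\|^2\succeq N/2+\alpha^2\lambda^2N'. \tag{23}$$
In the scalar model, $\mathbb E[T\bar X]=-m$ and
$$\mathbb E T^2-\lambda^2\frac{mc^2}v=J+\frac{v(\tau-\beta m)^2-m(v-\tau\beta)^2}{vc^2}=H-m.$$
By (G), $\langle T,\bar X\rangle$ and $\|T\|^2$ differ from their scalar values by at most $Cw$. Expand (23) and use (13), (16) and (21):
$$\|\bar X-g(Z)\|^2-2\alpha\langle T,g(Z)\rangle\ \succeq\ \frac m2+\frac{m^2}{H-m}-Cmw\ \ge\ \Delta-\frac m2-Cmw.$$
On the other hand, (20) gives $\|\bar X-g(Z)\|^2+\frac14\|X-X''\|^2\preceq\Delta$. For small $\Delta$ we conclude that
$$\tfrac12\|X-X''\|^2+4\alpha\langle T,g(Z)\rangle\preceq m+Cmw\le m+\tfrac w4. \tag{24}$$

It remains to remove the inner product from (24). Let $\Lambda$ be the event $4\alpha\langle T,g(Z)\rangle\ge-w/4$. Given $X'$, this inner product has mean zero by (22), and its second moment is bounded uniformly in $n$ and $X'$. By Cantelli's inequality, $\Pr(\Lambda|X')\ge p_0$ for some $p_0>0$ independent of $n$.

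Define
$$F(y)=\Pr\big(\tfrac12\|X-X''\|^2>m+\tfrac34w\ \big|\ Y=y\big).$$
Given $Y$, the pair $(X,X'')$ is independent of $\Lambda$. So (24) gives $\mathbb E[F(Y)1_\Lambda]\le e^{-n\delta_n}$, where $\delta_n=\log^{-j}n$ for some $j$. By Markov's inequality, for all $x'$ outside a negligible set, the set $\{F\le e^{-n\delta_n/4}\}$ has $V(\cdot|x')$-probability at least $p_0/2$.

The exponential form of $\pi_y$ implies
$$F(y')\le F(y)\exp\big(4\sqrt{nP+1}\,|y-y'|\big).$$
Hence $F\le e^{-n\delta_n/8}$ within distance $n\delta_n/(32\sqrt{nP+1})$ of that set. By concentration, this neighborhood has $V(\cdot|x')$-probability $1-e^{-\Omega(n\delta_n^2)}$.

Thus $\mathbb EF(Y)$ is negligible, which means $\frac12\|X-X''\|^2\preceq m+\frac34w$. Since $w>0$, this contradicts (12). ∎

### B. Proof of Theorem 1

Choose $u_1\in(e^{2\delta},2)$ and put $E_1=\varphi(u_1)$. For $0\le E\le E_1$, define
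$$R^*(E)=\max I,\qquad R^+(E)=\max\{I+E-D(P)-K\}.$$
Both maxima are over $P$ and behaviors with $D(P)+K\le E$, using $q=q_{E-D(P)}$. The right side of (4) is the least $E$ with $R^*(E)\ge R$.

Both functions are continuous, $R^*\le R^+$, and $R^*(0)=R_{WZ}$. The proof of (7) does not use Theorem 1, and it gives
$$R^*(\varphi(u))\ge R_{WZ}+\tfrac12\log u,\qquad1\le u\le u_1. \tag{25}$$

#### 1) The two functions agree for small $\Delta$

We show that every maximizer for $R^+(E)$ has $D(P)+K=E$. Suppose not. Then there are $\Delta\to0$, $E\to\varphi(u)$ with $u\in[1,u_1]$, and maximizers with slack. These satisfy (5) with $\rho=1$.

Their parameters are bounded, and $q/\Delta\to1$. Along a subsequence, the laws of $(X,Y)$ converge to a Gaussian law $Q$ with $a=(1+1/S)^{-1}$ and $D(Q\|P_{XY})\le\varphi(u)$. Write $\operatorname{Var}_Q(X|Y)=u'v_0$. Then $I-R_{WZ}\to\frac12\log u'$, and (2) gives $u'\le u$. By (2) and (25),
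$$\tfrac12\log u'-\varphi(u')\ \ge\ \tfrac12\log u'-D(Q\|P_{XY})\ \ge\ \tfrac12\log u-\varphi(u).$$
The function $\frac12\log t-\varphi(t)$ is strictly increasing on $(0,2]$. So equality holds throughout, and $Q=Q_u$. This contradicts (3), because $u<2$.

Thus $R^+=R^*$ on $[0,E_1]$. At a maximizer, the cost is $k=E-D(P)$. If $k>0$, the Karush–Kuhn–Tucker conditions for maximizing $I-K$ subject to $K\le k$ give (5) with $\rho\in(0,1]$. If $k=0$, then (5) holds with $\rho=0$.

#### 2) Strict monotonicity

Increasing $E$ at fixed $P$ can only decrease $q$. Realize the finer quantizer as $U'=U+W_1$, where $W$ is split into independent Gaussian parts $W_1$ and $W-W_1$, and keep the same $Y$.

The cost of $Y$ relative to $(X,U')$ is no larger than before. Indeed, $\mathbb E(Y-X)^2$ is unchanged and the conditional variance does not decrease. By data processing,
$$I(X;U')-I(Y;U')\ge I+I(X;U'|U)-I(Y;U'|U)\ge I.$$
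Hence $R^+(E')\ge R^+(E)+E'-E$ for $E'>E$.

With (25), it follows that each $R\in[R_{WZ},R_{WZ}+\delta]$ equals $R^*(E)$ for a unique $E\in[0,E_1)$. We show that $E(R)=E$.

#### 3) Lower bound

We apply (1). If $D(P)>E$, then $\Gamma\ge E$. Otherwise put $k=E-D(P)$, and take $q=(1-\epsilon)q_k$ and $\ell=U+\mu(Y-U)$.

For a given behavior, the least error over $\mu$ is $q\tilde s/(b^2q+\tilde s)$, where $\tilde s=s+(a-1)^2(P-q)$. The behavior $(1,b,\tilde s)$ costs no more than $(a,b,s)$. So if $K\le k$, this error is at most $d(q,k)<\Delta$, and for small $\Delta$ it is attained with $|\mu|\le1$.

The error is convex in $\mu$ and linear in the covariance matrix, and $\{K\le k\}$ is a compact convex set of covariance matrices. By the minimax theorem, a single $\mu\in[-1,1]$ gives error below $\Delta$ for all these behaviors.

Therefore $\Gamma\ge E$ for every behavior, provided the rate is at least $I+E-D(P)-K$ whenever $K\le k$. Letting $\epsilon\downarrow0$, this holds at every rate above $R^+(E)=R$. Since $E(\cdot)$ is right-continuous by definition, $E(R)\ge E$.

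#### 4) Upper bound

Let $E'\in(E,E_1]$, and take a maximizer for $R^+(E')$. By parts 1 and 2, it satisfies the hypotheses on $(P,k,a,b,s)$ in Theorem 2, with $D(P)+k=E'$ and $I>R$.

Suppose $E(R)>E'$. Then for some $R'<I$ and $\eta>0$, and infinitely many $n$, there are codes with at most $e^{nR'}$ messages and error probability at most $e^{-n(E'+2\eta)}$.

The shell $\mathcal T_n$ has probability $e^{-nD(P)+o(n)}$, and the source density on it is constant up to a bounded factor. By Markov's inequality, at least half of its volume consists of points with conditional error probability at most $e^{-n(k+\eta)}$. One message is assigned to a set of such points of volume at least $(2\pi eP)^{n/2}e^{-nR'-o(n)}$.

This set, with the decoder for that message, contradicts Theorem 2. Hence $E(R)\le E'$. Let $E'\downarrow E$. ∎

## References

[1] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inform. Theory*, vol. 9, 1980.

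[2] C. Chang, "Joint source-channel with side information coding error exponents," arXiv:0901.3596.

[3] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Inform. Control*, vol. 38, 1978.

[4] B. G. Kelly and A. B. Wagner, "Reliability in source coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:1109.0923.

[5] Y. Kochman and G. W. Wornell, "On the excess distortion exponent of the quadratic-Gaussian Wyner–Ziv problem," *Proc. ISIT*, 2010.

[6] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380.

[7] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998.

[8] D. Cao, "Second-order image characterization with distortion and secrecy," arXiv:2610.09472.

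[9] S. Ihara and M. Kubo, "Error exponent for coding of memoryless Gaussian sources with a fidelity criterion," *IEICE Trans. Fundamentals*, vol. E83-A, 2000.

[10] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, 1959.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[12] B. Nakiboğlu, "The Augustin capacity and center," *Probl. Inf. Transm.*, vol. 55, 2019.

[13] L. Zdeborová and F. Krzakala, "Statistical physics of inference: Thresholds and algorithms," *Adv. Phys.*, vol. 65, 2016.

[14] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[15] S. J. Szarek and D. Voiculescu, "Shannon's entropy power inequality via restricted Minkowski sums," *Lecture Notes in Math.*, vol. 1745, 2000.

[16] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., AMS, 2001.
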